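# On the Expected Number of Strict Local Minimizers of the CEL0 Relaxation: A Nuclear Norm Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask which feature of the matrix determines the expected number of strict local minimizers of the CEL0 functional, under white Gaussian noise and at a fixed ratio of regularization parameter to noise variance. For an $M\times N$ matrix $A$ with unit columns, let $D=N-\|A\|_*$, where $\|\cdot\|_*$ is the nuclear norm. For every matrix and every signal, the logarithm of the expected number is at most of order $\min\{D,M\}$, up to a logarithmic factor that cannot be removed. It is at least of order $\min\{D,M\}$ when the columns are in general position and the signal is sparse enough. For pure noise and nearly orthonormal columns, we find the exact leading constant.**

## I. Introduction

Let $A\in\mathbb R^{M\times N}$, with $M,N\ge2$ and nonzero columns $a_i$. Consider data $y=Ax^\star+\mathbf n$, where $x^\star\in\mathbb R^N$ and $\mathbf n\sim\mathcal N(0,\sigma^2I)$. For $\lambda>0$, a sparse estimate of $x^\star$ is obtained by minimizing

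$$F_0(x)=\tfrac12\|Ax-y\|^2+\lambda\|x\|_0,\tag{1}$$

or its continuous exact $\ell_0$ (CEL0) relaxation [8],

$$\tilde F(x)=\tfrac12\|Ax-y\|^2+\sum_{i=1}^N\Big[\lambda-\tfrac12\big(\sqrt{2\lambda}-\|a_i\||x_i|\big)_+^2\Big].\tag{2}$$

The relaxation keeps the global minimizers of $F_0$ and discards part of its other local minimizers. Rescaling a column only rescales a variable, so we take $\|a_i\|=1$ throughout. Soubies, Blanc-Féraud and Aubert described the set $\tilde{\mathcal S}$ of strict local minimizers of $\tilde F$ as follows.

**Theorem 1** (Description of $\tilde{\mathcal S}$ [9, Theorem 3]). *Let $x$ have support $\omega$, and let $v=A^T(y-Ax)$. Then $x\in\tilde{\mathcal S}$ if and only if*

- *the columns $(a_i)_{i\in\omega}$ are independent and $v_\omega=0$,*
- *$|x_i|>\sqrt{2\lambda}$ for all $i\in\omega$,*
- *$|v_i|<\sqrt{2\lambda}$ for all $i\notin\omega$.*

Given the two inequalities, the condition $v_\omega=0$ says that $x$ is a critical point.

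With this test, the authors of [9] averaged $\#\tilde{\mathcal S}$ over random $5\times10$ problems. They found fewer minimizers for Normal than for uniform entries, associated this with the restricted isometry property (RIP), and left the analysis open. This raises a question about a single, fixed matrix: *which feature of $A$ controls*

$$Z=\mathbb E_{\mathbf n}\,\#\tilde{\mathcal S}\ ?$$

We show that the relevant feature is the nuclear norm, and that RIP constants do not determine $Z$.

## II. The Expected Number of Strict Local Minimizers

Earlier work shows that $\tilde F$ is convex when the columns are orthogonal [8], and describes $\tilde{\mathcal S}$ for very small and very large $\lambda$ [9, 10]. For intermediate $\lambda$, the counts in these papers are numerical. Restricted isometry conditions, together with a gap condition on the data, isolate a sparse critical point from the other sparse ones [2, 3], but do not count those that remain. We know of no earlier two-sided estimate of $Z$ for a given matrix.

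Let $G=A^TA$ have eigenvalues $s_1^2,\dots,s_N^2$, with $s_l\ge0$. Since $\sum_l s_l^2=N$, we can define

$$D=N-\|A\|_*=\frac12\sum_{l=1}^N(1-s_l)^2,\qquad \Delta=\min\{D,M\}.\tag{3}$$

When $M\ge N$, $2D$ is the squared Frobenius distance from $A$ to the matrices with orthonormal columns. We say that $A$ is in *general position* if any $\min\{M,N\}$ of its columns are independent. With $\gamma$ the standard normal density, we set

$$\tau=\sqrt{2\lambda}/\sigma,\qquad p=\int_{|u|>\tau}\gamma(u)\,du.$$

The positive constants $C$ and $\delta_0$, and those implied by $O(\cdot)$, depend only on $\tau$. The value of $C$ may change from line to line.

**Theorem 2** (Nuclear norm law).

1) *For every $A$ and every $x^\star$,*
$$\log Z\le C\,\Delta\,\log\frac{eN}{\max\{\Delta,1\}}.$$
*If moreover $\|G-I\|\le\delta_0$, then $\log Z\le CD$.*

2) *If $A$ is in general position, then*
$$\log Z\ge\frac{\tau^2p^2}{100}\,\Delta-\|x^\star\|_0\log\frac1p .$$

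The lower bound needs both of its restrictions. If $M=N$ and all columns coincide, then $D=N-\sqrt N$ but $Z\le N+1$. If $A$ is injective and all $|x_i^\star|\to\infty$, then $Z\to1$.

The next two theorems sharpen the estimate for pure noise, which is the Normal data model in the experiment of [9]. The first holds uniformly in $\lambda$.

**Theorem 3** (Injective matrices). *Let $x^\star=0$ and $s_{\min}=\min_l s_l>0$. For every $\lambda>0$,*
$$Z\le\prod_{i=1}^N(G^{-1})_{ii}\le\exp\big(2(1+s_{\min}^{-1})^2D\big).$$

**Theorem 4** (Exact constant). *Let $x^\star=0$ and $\delta=\|G-I\|\le\delta_0$. Then, uniformly in $M$ and $N$,*
$$\log Z=\big(\kappa+O(\delta)\big)D,\qquad \kappa=16\,\tau\gamma(\tau)\big(p+\tau\gamma(\tau)\big).$$

Theorem 4 does not require $D$ to be small, so it covers exponentially large counts. For pure noise, Theorems 2 and 3 show that $\log Z$ has exactly the order $D$ whenever $s_{\min}$ is bounded below. Without such a bound, the logarithm in Theorem 2 is necessary.

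**Proposition 5** (Sharpness of the logarithm). *Let $x^\star=0$. For all integers $q\ge1$ and $n\ge4$, there is a $qn\times q(n+1)$ matrix in general position with $q/2\le D\le q$ and $Z\ge(n-2)^q$.*

## III. Influence of the Matrix

In this section $\tau$ is fixed and $x^\star=0$.

**Corollary 6.** *Along any sequence of matrices in general position with $N\to\infty$,*

1) *$Z\to1$ if and only if $N-\|A\|_*\to0$;*
2) *if $N/M$ is bounded, $Z=e^{o(N)}$ if and only if $\|A\|_*/N\to1$.*

**Corollary 7** (Normal and uniform entries). *Let $A$ be obtained by normalizing the columns of a matrix with i.i.d. entries, where $M\ge N\to\infty$. The following hold in probability over $A$.*

1) *For standard Normal entries and $N/M\to0$, $\ \log Z=(\kappa/8+o(1))\,N^2/M$.*
2) *For entries uniform on $[0,1]$, $\ \log Z\ge(\tau^2p^2/200-o(1))\,N$, however large $M$ is.*

We add three observations.

- *RIP constants do not determine $Z$.* Let $G$ be the direct sum of an identity matrix and $q\ge1$ blocks $\left(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right)$, with $0<\rho<1$. All RIP constants of order at least two equal $\rho$, whereas $\log Z$ is a positive multiple of $q$.
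- *Near isometry is far from sufficient.* For Normal entries, all RIP constants tend to zero once $M\gg N$, but $Z\to1$ requires $M\gg N^2$.
- *Redundancy has a cost.* If $N>M$, then $D\ge N-\sqrt{MN}\ge(N-M)/2$, and the first inequality is an equality for tight frames. In general position, $Z$ is therefore at least exponential in $\min\{N-M,M\}$.

These results have two limits. For $N\ge2M$, every matrix has $\Delta$ of order $M$, so our bounds do not rank the two ensembles at the shape $N=2M$ used in [9]. Also, the upper bounds give tail bounds by Markov's inequality, but the lower bounds concern only the expectation.

## IV. Proofs

We rescale so that $\sigma=1$. For a square matrix $B$, let $B_\omega$ be a principal submatrix, and let $B^\circ$ be $B$ with its diagonal set to zero. Let $A_\omega$ consist of the columns indexed by $\omega$, and let $\Pi_\omega$ be the orthogonal projector onto their span.

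As in the classical count of metastable states in spin glasses [11], we sum over configurations. By Theorem 1, $Z=\sum_\omega P(\omega)$, where $\omega$ ranges over supports with independent columns and

$$P(\omega)=\mathbb P\big(|x_i|>\tau\ \forall i\in\omega\big)\;\mathbb P\big(|v_i|<\tau\ \forall i\notin\omega\big).\tag{4}$$

Here $x_\omega=G_\omega^{-1}A_\omega^Ty$ and $v=A^T(I-\Pi_\omega)y$ are independent.

We always have $Z\ge1$. Indeed, $F_0$ has a global minimizer, and its active columns are independent [5]. Optimality in each coordinate gives the conditions of Theorem 1 with weak inequalities, and equality has probability zero.

### A. The lower bound in Theorem 2

The nuclear norm enters through the following lemma. Its sampling step is a form of Maurey's empirical method [12].

**Lemma 8.** *Let $0\le j<\min\{M,N\}$. Choose an index $i$ uniformly, then a set $R$ of $j$ other indices uniformly. Then*
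$$\mathbb E\|\Pi_Ra_i\|^2\ge j\chi,\qquad \chi=\max\Big\{\frac{D}{N(N-1)},\ \frac{N-M}{2MN}\Big\}.$$

*Proof.* Assume $j\ge1$ and set $\alpha=(N-1)/j\ge1$. Fix $i$ and a vector $\beta$ with $\beta_i=0$, and let $w=\alpha\sum_{l\in R}\beta_la_l$. Each index other than $i$ lies in $R$ with probability $1/\alpha$. All pairs of such indices lie in $R$ with the same probability, which is at most $1/\alpha^2$. Hence $\mathbb Ew=A\beta$ and $\mathbb E\|w\|^2\le\|A\beta\|^2+\alpha\|\beta\|^2$.

Since $w$ lies in the range of $\Pi_R$,
$$1-\mathbb E_R\|\Pi_Ra_i\|^2\le\min_{\beta_i=0}\big(\|a_i-A\beta\|^2+\alpha\|\beta\|^2\big)=\frac1{c_i}-\alpha,$$
where $c_i=((G+\alpha I)^{-1})_{ii}\in[\frac1{1+\alpha},\frac1\alpha]$. Thus $\mathbb E_R\|\Pi_Ra_i\|^2\ge\alpha((1+\alpha)c_i-1)$. Summing over $i$ and using $\sum_l(1-s_l^2)=0$ gives
$$N\,\mathbb E\|\Pi_Ra_i\|^2\ge\alpha\sum_l\frac{1-s_l^2}{s_l^2+\alpha}=\frac{\alpha}{1+\alpha}\sum_l\frac{(1-s_l^2)^2}{s_l^2+\alpha}.$$
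As $s^2+\alpha\le\alpha(1+s)^2$, the last expression is at least $2D/(1+\alpha)\ge jD/(N-1)$.

If $N>M$, then $N-M$ of the $s_l^2$ vanish and the other $M$ have mean $N/M$. By convexity, the middle expression is then at least $(N-M)N/(N+\alpha M)\ge j(N-M)/(2M)$. ∎

Let $\omega^\star$ be the support of $x^\star$, let $k=\#\omega^\star$, and let $m=\min\{M,N\}$. If $k>\Delta/4$, the claim follows from $Z\ge1$ and $p\le e^{-\tau^2/2}$. We therefore assume $k\le\Delta/4\le m/4$.

Let $A'$ consist of the $N'=N-k$ columns outside $\omega^\star$, with associated quantities $D'$ and $\chi'$. Set $m'=m-k\ge2$. Since $\|A'\|_*\le\|A\|_*$, we have $D'\ge D-k\ge3\Delta/4$.

Form an ordered support $\omega$ by appending $n\le m'$ indices to $\omega^\star$. Let $d_l\in(0,1]$ be the distance from its $l$th column to the span of the preceding ones. The QR factorization of $A_\omega$ shows that the $l$th entry of $x_\omega$, given the later entries, is Gaussian with variance $d_l^{-2}$.

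Such a variable is least likely to leave $[-\tau,\tau]$ when it is centered. Moreover, $t\mapsto e^{t^2/2}\int_{|u|>t}\gamma$ is decreasing on $[0,\infty)$. The conditional probability of leaving $[-\tau,\tau]$ is therefore at least $p\,e^{\tau^2(1-d_l^2)/2}$.

Because $\omega\supseteq\omega^\star$, the vector $v$ is centered Gaussian, with variances at most one. Šidák's inequality [7] states that $\mathbb P(|v_i|<\tau\ \forall i)\ge\prod_i\mathbb P(|v_i|<\tau)$ for centered Gaussian vectors. So the second factor in (4) is at least $q_n=(1-p)^{N'-n}$ when $n<m'$. When $n=m'$ we have $v=0$, and we take $q_{m'}=1$. Hence
$$P(\omega)\ge p^{k+n}q_n\exp\Big(\frac{\tau^2}2\sum_l(1-d_l^2)\Big).$$

If the appended indices form a uniform ordered sample, Lemma 8 applied to $A'$ gives $\mathbb E\sum_l(1-d_l^2)\ge\chi'\binom n2$.

Let $X$ be the number of successes in $N'$ independent trials of probability $p$, capped at $m'$. Then $\binom{N'}np^nq_n\ge\mathbb P(X=n)$, with a union bound for $n=m'$. Two applications of Jensen's inequality yield
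$$\log Z\ge k\log p+\frac{\tau^2\chi'}2\,\mathbb E\binom X2\ge k\log p+\frac{\tau^2p^2}8\,\chi'm'^2 .$$
The last step counts only successes among the first $m'$ trials.

If $N'\le2M$, then $m'\ge3N'/8$ and $\chi'\ge3\Delta/(4N'^2)$. Otherwise $m'\ge3M/4$ and $\chi'\ge1/(4M)$. In both cases $\chi'm'^2/8\ge\Delta/100$. ∎

### B. Proof of Theorem 3

Both upper bounds replace variables by Gaussians, in the spirit of the proof of the Hanson–Wright inequality in [6].

**Lemma 9.** *For $1\le i\le N$, let $\nu_i,\nu_i'$ be finite measures on $\mathbb R^2$ such that the Laplace transform of $\nu_i$ is everywhere at most that of $\nu_i'$. If $Q:(\mathbb R^2)^N\to\mathbb R$ is affine in each of its $N$ arguments, then*
$$\int e^Q\,d\textstyle\bigotimes_i\nu_i\ \le\ \displaystyle\int e^Q\,d\textstyle\bigotimes_i\nu_i'.$$

*Proof.* By Tonelli's theorem, the measures can be replaced one at a time. ∎

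Let $H=G^{-1}$ and $h_i=H_{ii}\ge1$. The vectors $x_\omega$ and $v_{\omega^c}$ are centered, with inverse covariances $G_\omega$ and $H_{\omega^c}$. The Jacobi identity and Hadamard's inequality give
$$\det G_\omega\det H_{\omega^c}=(\det G_\omega)^2\det H\le\det H.$$
Writing out the densities in (4) and summing over $\omega$, we obtain
$$Z\le(\det H)^{1/2}\int\exp\big(-\tfrac12x^TG^\circ x-\tfrac12v^TH^\circ v\big)\prod_i d\nu_i(x_i,v_i).$$
Here $\nu_i$ has linear density $\gamma(x_i)$ on $\{|x_i|>\tau,\ v_i=0\}$ and $\gamma(\sqrt{h_i}\,v_i)$ on $\{x_i=0,\ |v_i|<\tau\}$.

This measure is symmetric and has mass at most one. Since $\cosh\ge1$, its Laplace transform at $(a,b)$ is at most
$$1+(e^{a^2/2}-1)+(e^{b^2/(2h_i)}-1)\le e^{a^2/2+b^2/(2h_i)}.$$
By Lemma 9, we may replace $\nu_i$ with $\mathcal N(0,1)\otimes\mathcal N(0,1/h_i)$. The integral then becomes
$$(\det G)^{-1/2}(\det H)^{-1/2}\prod_ih_i^{1/2}=\prod_ih_i^{1/2}.$$
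Since $\det H\le\prod_ih_i$, we get $Z\le\prod_ih_i$. Finally,
$$\sum_i\log h_i\le\sum_l(s_l^{-2}-1)=\sum_l(s_l^{-1}-s_l)^2\le2(1+s_{\min}^{-1})^2D.\qquad∎$$

### C. The upper bound in Theorem 2

We now allow singular matrices and arbitrary signals. The directions in which $G$ is far from the identity will be treated as free parameters.

Fix $t>0$, and let $U_\omega$ be the set of $u\in\mathbb R^N$ with $|u_i|\ge t$ on $\omega$ and $|u_i|\le t$ off $\omega$. Given $\omega$ and $u$, we write $v$ for the vector $u$ with its entries in $\omega$ set to zero.

**Proposition 10.** *Let $K$ be symmetric with $\|K\|\le\varepsilon:=(32(1+t^2))^{-1/2}$, and set $\mathcal E(K)=\|K\|_F^2+\sum_i|K_{ii}|$. Let $\mathcal F\subseteq\mathbb R^N$ be an affine subspace of dimension $r$, and let $g\sim\mathcal N(0,I)$. Let $Y$ count the sets $\omega$ for which some $u\in U_\omega$ satisfies $u+Kv\in g+\mathcal F$. Then*
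$$\log\mathbb EY\le C\big(\mathcal E(K)+r\log(eN/r)\big),$$
*where $C$ depends only on $t$ and the last term is zero if $r=0$.*

*Proof. Step 1: a single shift.* For $f\in\mathbb R^N$, let $u$ be the unique solution of $u+Kv=g+f$, and let $\rho_\omega(f)$ be its distance to $U_\omega$. We claim that, for $0<\eta\le1$,

$$\mathbb E\sum_\omega e^{-\rho_\omega(f)^2/\eta^2}\le e^{C(\mathcal E(K)+N\eta)}.\tag{5}$$

Change variables from $g$ to $u$ in each term. The Jacobian is $\det(I+K_{\omega^c})\le e^{\sum_i|K_{ii}|}$. Also, $\rho_\omega(f)^2=\sum_i\rho_i^2$, where $\rho_i$ is the amount by which $u_i$ violates its constraint.

By Brouwer's theorem, there is $\beta\in[-t,t]^N$ such that $\beta_i=\mathbb E[u_i\mathbf 1_{|u_i|\le t}]$ for all $i$ when $u\sim\mathcal N(f-K\beta,I)$. Put $\xi=u-f+K\beta$ and $\zeta=v-\beta$. Then $g=\xi+K\zeta$, so
$$\tfrac12\|g\|^2\ge\tfrac12\|\xi\|^2+\xi^TK\zeta.$$
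The left side of (5) is thus at most
$$e^{\sum_i|K_{ii}|}\int e^{-\xi^TK^\circ\zeta}\prod_id\nu_i(\xi_i,\zeta_i).$$
Here $\nu_i$ is the image of the measure $\gamma(\xi_i)\,e^{-K_{ii}\xi_i\zeta_i-\rho_i^2/\eta^2}\,du_i$, summed over the two cases $i\in\omega$ and $i\notin\omega$. We bound its Laplace transform at $(a,b)$ in two parts.

- The part $\rho_i=0$ contributes $\mathbb E\,e^{a\xi_i+b\zeta_i-K_{ii}\xi_i\zeta_i}$, where $\xi_i$ is standard normal and $\zeta_i$ is centered with range in an interval of length $2t$. The Cauchy–Schwarz inequality and Hoeffding's lemma give $\mathbb Ee^{a\xi_i+b\zeta_i}\le e^{a^2+t^2b^2}$. Since $|e^{-K_{ii}\xi_i\zeta_i}-1|\le2t|K_{ii}||\xi_i|e^{t|\xi_i|}$, this part is at most $(1+C|K_{ii}|)e^{a^2+t^2b^2}$.
- On the part $\rho_i>0$, we have $|\zeta_i|\le2t+\rho_i$. Use $a\xi_i\le a^2+\xi_i^2/4$, $\ b\zeta_i\le b^2+\zeta_i^2/4$ and $|K_{ii}\xi_i\zeta_i|\le(\xi_i^2+\zeta_i^2)/4$. The integrand is then at most $e^{a^2+b^2+6t^2-\rho_i^2/(4\eta^2)}$. Each value of $\rho_i$ arises in at most four ways, so this part is at most $C\eta\,e^{a^2+b^2}$.

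Altogether, the transform is at most $(1+C|K_{ii}|+C\eta)\,e^{a^2+(1+t^2)b^2}$. Lemma 9, with independent Gaussians of variances $2$ and $2(1+t^2)$, bounds the integral by
$$\prod_i(1+C|K_{ii}|+C\eta)\ \det\big(I-4(1+t^2)(K^\circ)^2\big)^{-1/2}.$$
Since $\|K^\circ\|\le2\varepsilon$, the last factor is at most $e^{4(1+t^2)\|K\|_F^2}$. This proves (5). Letting $\eta\to0$ settles the case $r=0$.

*Step 2: reduction to bounded shifts.* Let $r\ge1$ and suppose $\|g\|\le3\sqrt N$. Let $u\in U_\omega$ satisfy $u+Kv=g+f$ with $f\in\mathcal F$. Then $u=f+z$, where $z=g-Kv$ has norm at most $(3+t)\sqrt N$. Set
$$L=t+(3+t)\sqrt{N/r},\qquad J=\{i:|z_i|>L-t\},$$
so that $\#J\le r$. Let $\bar f$ be $f$ with its entries clipped to $[-L,L]$. Define
$$u_i'=\begin{cases}\bar f_i+z_i,& i\notin J,\\ t,& i\in J\cap\omega,\\ u_i,& i\in J\setminus\omega.\end{cases}$$

If $i\notin J$ and $\bar f_i\ne f_i$, then $|u_i|>t$, so $i\in\omega$, and also $|u_i'|\ge t$. Hence $u'\in U_\omega$, and $u'$ agrees with $u$ off $\omega$. It follows that $u'+Kv=g+f'$, where $f'=u'-z$. This vector equals $\bar f$ off $J$ and satisfies $\|f'_J\|\le L\sqrt r$.

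*Step 3: a net.* Set $\eta=r/N$. Off $J$, round $\bar f$ down to a multiple of $h=\eta^{3/2}$. The error is at most $h\sqrt N=\eta\sqrt r$.

The rounding of $\bar f$ is determined by which of the inequalities $f_i\ge jh$ hold, for integers $j$ with $|jh|\le L$. There are at most $n=N(2L/h+1)$ such inequalities. On an affine space of dimension $r$, they produce at most $(en/r)^r$ patterns, by the usual count of cells in a hyperplane arrangement.

There are at most $(eN/r)^r$ sets $J$. For each one, the ball containing $f'_J$ has an $\eta\sqrt r$-net with at most $(3L/\eta)^r$ points. We obtain a deterministic set $\mathcal M$, with $\log\#\mathcal M\le Cr\log(eN/r)$, such that every $f'$ is within $2\eta\sqrt r$ of some $\hat f\in\mathcal M$.

The inverse of $u\mapsto u+Kv$ has norm at most $2$, so $\rho_\omega(\hat f)\le4\eta\sqrt r$. Since $Y\le2^N$ and $\mathbb P(\|g\|>3\sqrt N)\le e^{-2N}$,
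$$\mathbb EY\le1+e^{16r}\sum_{\hat f\in\mathcal M}\mathbb E\sum_\omega e^{-\rho_\omega(\hat f)^2/\eta^2}.$$
Now (5), with $N\eta=r$, gives the result. ∎

We apply the proposition with $t=\sqrt2\,\tau$. Call $s_l$ *regular* if $s_l>0$ and $|s_l^{-2}-1|\le\varepsilon$. Let $E$ be the span of the eigenvectors of $G$ for the other $s_l$, and let $r=\dim E$. Define $K=0$ on $E$ and $K=G^{-1}-I$ on $E^\perp$.

Regular values satisfy $|s_l^{-2}-1|\le C|1-s_l|$, and the others satisfy $|1-s_l|\ge\varepsilon/4$. Hence $r+\|K\|_F^2\le CD$. Because $G-I$ has zero diagonal, we also have
$$\sum_i|K_{ii}|\le\|K+G-I\|_*=\sum_{\text{regular}}(s_l^{-1}-s_l)^2+\sum_{\text{others}}|s_l^2-1|\le CD.$$

Let $x\in\tilde{\mathcal S}$, with $v$ as in Theorem 1, and set $u=x+v$. Multiplying $A^Ty=Gx+v$ by $I+K$ gives
$$u+Kv\in(I+K)A^Ty+E.$$
Modulo $E$, the vector $\sqrt2(I+K)A^Ty$ has the law of $g+g'$, where $g\sim\mathcal N(0,I)$ and $g'$ is an independent Gaussian vector with covariance $I+2K\succeq0$ and a suitable mean. Conditioning on $g'$, we apply Proposition 10 to $\sqrt2\,u$ with $\mathcal F=g'+E$. This gives
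$$\log Z\le CD+Cr\log(eN/r).$$

If $\|G-I\|\le\varepsilon/2$, then $r=0$ and $\log Z\le CD$. In general, $r$ is an integer with $r\le CD$, and $r\log(eN/r)$ increases on $[0,N]$. Hence $\log Z\le CD\log(eN/\max\{D,1\})$. When $D>M$, we use instead $Z\le\sum_{j\le M}\binom Nj\le(eN/M)^M$. ∎

### D. Proof of Theorem 4

We first evaluate each factor of (4).

**Lemma 11.** *Let $T$ be $\{|u|>\tau\}$ or $\{|u|<\tau\}$. Set $\pi_T=\int_T\gamma$ and $\vartheta=\pi_T^{-1}\int_Tu^2\gamma$. Let $\Omega$ be a symmetric $n\times n$ matrix with $\|\Omega-I\|\le\delta$, where $\delta>0$ is small enough in terms of $\tau$. For $X\sim\mathcal N(0,\Omega^{-1})$,*
$$\log\mathbb P(X\in T^n)=n\log\pi_T+\frac{1-\vartheta}2\operatorname{tr}(\Omega-I)+\frac{\vartheta^2-1}4\|\Omega^\circ\|_F^2+O\big(\delta\,\mathcal E(\Omega-I)\big).$$

*Proof.* For $h\in[\frac12,2]$, let $\nu_h$ be $\mathcal N(0,1/h)$ conditioned on $T$, and let $\Lambda_h$ be its log-Laplace transform. Then $\Lambda_h''(\theta)$ is the variance of $\mathcal N(\theta/h,1/h)$ conditioned on $T$. This is at most $C$, because either $T$ is bounded or its probability is bounded below. Since $\Lambda_h''(\theta)$ is smooth in $(h,\theta)$ and even in $\theta$,

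$$0\le\Lambda_h''\le C,\qquad|\Lambda_h''(\theta)-\vartheta|\le C(|h-1|+\theta^2).\tag{6}$$

With $g$ standard normal, write

$$\mathbb P(X\in T^n)=\Big(\frac{\det\Omega}{\prod_i\Omega_{ii}}\Big)^{1/2}\ \prod_i\mathbb P\big(g/\sqrt{\Omega_{ii}}\in T\big)\cdot\mathcal I_n,\tag{7}$$

where $\mathcal I_n=\int e^{-u^T\Omega^\circ u/2}\prod_i d\nu_{\Omega_{ii}}(u_i)$. By Taylor expansion, the first factor has logarithm $(-\frac14+O(\delta))\|\Omega^\circ\|_F^2$. The $i$th factor of the product has logarithm $\log\pi_T+(\frac{1-\vartheta}2+O(\delta))(\Omega_{ii}-1)$. It remains to evaluate $\mathcal I_n$.

Let $\mu_n$ be the probability measure obtained by normalizing the measure in $\mathcal I_n$. We write it as a log-concave mixture of product measures, following an idea of Bauerschmidt and Bodineau [1].

The matrix $B=3\delta I-\Omega^\circ$ has spectrum in $[\delta,5\delta]$. The Hubbard–Stratonovich identity reads
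$$e^{u^TBu/2}\propto\int e^{\langle\theta,u\rangle-\theta^TB^{-1}\theta/2}\,d\theta.$$
Set $\Lambda_{(i)}=\Lambda_{\Omega_{ii}+3\delta}$. We can thus sample $\mu_n$ by first drawing $\theta$ with density proportional to
$$\exp\Big(-\tfrac12\theta^TB^{-1}\theta+\sum_i\Lambda_{(i)}(\theta_i)\Big),$$
and then drawing independent $u_i$ with log-Laplace transforms $\Lambda_{(i)}(\theta_i+\cdot)-\Lambda_{(i)}(\theta_i)$.

The density of $\theta$ is even. For small $\delta$, its negative logarithm has Hessian at least $I/(6\delta)$. The Bakry–Émery criterion and Herbst's argument [4] then give $\mathbb Ef^2\le6\delta\ell^2$ and $\mathbb Ee^f\le e^{3\delta\ell^2}$ for every centered $\ell$-Lipschitz function $f(\theta)$.

Apply this to $\theta_i$, and to $\sum_iw_i\Lambda_{(i)}'(\theta_i)$, which is odd and $C\|w\|$-Lipschitz. Conditioning on $\theta$ and using (6), we obtain, for all $w\in\mathbb R^n$,

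$$\mathbb E_{\mu_n}\langle w,u\rangle^2=(\vartheta+O(\delta))\|w\|^2,\qquad\mathbb E_{\mu_n}e^{\langle w,u\rangle}\le e^{C\|w\|^2}.\tag{8}$$

Define $\mathcal I_j$ and $\mu_j$ from the leading $j\times j$ block of $\Omega$, with $\mathcal I_0=1$. Then (8) holds for each $\mu_j$. For $w=-(\Omega_{jl})_{l<j}$, we have $\|w\|\le\delta$ and
$$\mathcal I_j/\mathcal I_{j-1}=\mathbb E_{\mu_{j-1}}\exp\Lambda_{\Omega_{jj}}(\langle w,u\rangle).$$
Now $e^{\Lambda_h(z)}=1+\frac12\Lambda_h''(0)z^2+O(z^4e^{Cz^2})$. The second bound in (8) shows that the remainder has expectation $O(\|w\|^4)$ for small $\delta$. Therefore
$$\log(\mathcal I_j/\mathcal I_{j-1})=(\vartheta^2/2+O(\delta))\|w\|^2.$$
Summing over $j$ gives $\log\mathcal I_n=(\vartheta^2/4+O(\delta))\|\Omega^\circ\|_F^2$, and (7) concludes the proof. ∎

Let $W=G-I$, so that $H=G^{-1}=I-W+WHW$. The case $W=0$ is immediate from (4). Otherwise, for small $\delta$,
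$$\|H-I\|\le2\delta,\qquad H_{ii}-1=(1+O(\delta))\sum_jW_{ij}^2,\qquad\|H^\circ+W\|_F\le2\delta\|W\|_F .$$

Set $b=2\tau\gamma(\tau)$. Integration by parts gives the two values of $\vartheta$, namely $\vartheta_+=1+b/p$ and $\vartheta_-=1-b/(1-p)$. Applying Lemma 11 to $G_\omega$ and $H_{\omega^c}$, we get, uniformly in $\omega$,
$$P(\omega)=p^{\#\omega}(1-p)^{N-\#\omega}\exp\big(\Phi(\omega)+O(\delta\|W\|_F^2)\big),$$
where
$$\Phi(\omega)=\sum_{i\ne j}W_{ij}^2\Big[\frac{\vartheta_+^2-1}4\mathbf 1_{i,j\in\omega}+\frac{\vartheta_-^2-1}4\mathbf 1_{i,j\notin\omega}+\frac{1-\vartheta_-}2\mathbf 1_{i\notin\omega}\Big].$$

Let $\omega$ contain each index independently with probability $p$. Then $\log Z=\log\mathbb Ee^\Phi+O(\delta\|W\|_F^2)$, and direct calculation gives
$$\mathbb E\Phi=(pb+b^2/2)\|W\|_F^2=\tfrac\kappa8\|W\|_F^2 .$$

Changing the membership of $i$ changes $\Phi$ by at most $c_i=C\sum_jW_{ij}^2$, and $\sum_ic_i^2\le C\delta^2\|W\|_F^2$. Jensen's inequality and the bounded differences inequality [4] give
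$$0\le\log\mathbb Ee^\Phi-\mathbb E\Phi\le\tfrac18\sum_ic_i^2.$$
Finally, $\|W\|_F^2=\sum_l(1-s_l)^2(1+s_l)^2=(8+O(\delta))D$. ∎

### E. Proofs of Proposition 5 and the corollaries

*Proposition 5.* In $\mathbb R^n$, take the canonical basis $e_1,\dots,e_n$ and the unit vector $a$ proportional to $\sum_i\epsilon^{i-1}e_i$. This matrix has $D=2-\sqrt2$. For $2\le j\le n$, consider the support formed by

- the column $a$,
- the $e_i$ with $i<j$,
- the $e_i$ with $i>j$ and $|y_i|>\tau$.

As $\epsilon\to0$, the least-squares coefficient $x_a$ of $a$ satisfies $x_a\langle a,e_i\rangle=\epsilon^{i-j}(y_j+o(1))$. Almost surely, $x_a$ and the coefficients with $i<j$ therefore diverge. The $j$th residual entry tends to zero. For $i>j$, the coefficient or residual entry tends to $y_i$.

By Theorem 1, these $n-1$ distinct supports all carry strict local minimizers for small $\epsilon$. Fatou's lemma gives $Z>n-2$ for some $\epsilon>0$. A direct sum of $q$ copies has $D=(2-\sqrt2)q$ and $Z>(n-2)^q$.

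For a fixed support, the rank condition and the strict inequalities persist under small changes of $A$. By Fatou's lemma again, $Z$ is lower semicontinuous in $A$. A small perturbation into general position completes the proof. ∎

*Corollary 6.* Both equivalences follow from Theorem 2. For the first, note that $D\to0$ implies $\|G-I\|\to0$ by (3). ∎

*Corollary 7.* For Normal entries, $\|G-I\|\to0$ in probability by the standard singular value bounds [12]. The variables $\langle a_i,a_j\rangle^2$, $i<j$, are pairwise independent, with mean $1/M$ and variance at most $3/M^2$. Chebyshev's inequality gives $\|G-I\|_F^2=(1+o(1))N^2/M$. Hence $D=(1+o(1))N^2/(8M)$, and Theorem 4 applies.

For uniform entries, let $\Pi$ project onto the constant vectors. The law of large numbers gives $\mathbb E\,\big|\|\Pi a_i\|^2-\tfrac34\big|\to0$. Therefore
$$\|A\|_*\le\sqrt N+\sqrt N\,\|(I-\Pi)A\|_F=(\tfrac12+o(1))N.$$
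The matrix is almost surely in general position, so Theorem 2 applies with $\Delta\ge(\frac12-o(1))N$. ∎

## References

[1] R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *Journal of Functional Analysis*, 276, 2019. arXiv:1712.03676.

[2] M. Carlsson, D. Gerosa, and C. Olsson. An unbiased approach to compressed sensing. *Inverse Problems*, 36(11):115014, 2020.

[3] J. Chirinos-Rodríguez, C. Févotte, and E. Soubies. Optimization landscape of ℓ0-Bregman relaxations. arXiv:2511.12157, 2025.

[4] M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[5] M. Nikolova. Description of the minimizers of least squares regularized with ℓ0-norm. Uniqueness of the global minimizer. *SIAM Journal on Imaging Sciences*, 6(2):904–937, 2013.

[6] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 18, 2013.

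[7] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62:626–633, 1967.

[8] E. Soubies, L. Blanc-Féraud, and G. Aubert. A continuous exact ℓ0 penalty (CEL0) for least squares regularized problem. *SIAM Journal on Imaging Sciences*, 8(3):1607–1639, 2015.

[9] E. Soubies, L. Blanc-Féraud, and G. Aubert. On the local minimizers of the CEL0 relaxation. Conference communication.

[10] E. Soubies, L. Blanc-Féraud, and G. Aubert. New insights on the optimality conditions of the ℓ2-ℓ0 minimization problem. *Journal of Mathematical Imaging and Vision*, 62:808–824, 2020.

[11] F. Tanaka and S. F. Edwards. Analytic theory of the ground state properties of a spin glass. I. Ising spin glass. *Journal of Physics F: Metal Physics*, 10, 1980.

[12] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
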